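# FINAL-MODEL PRIVACY OF ANCHORED DP-SGD WITH FINITELY MANY PUBLIC PROBES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anchored DP-SGD with an exactly Gaussian-smoothed gradient has a horizon-independent privacy certificate, but an implementation can average only finitely many probes. We ask how much of the certificate survives when the probes are released with the model. We study the unprojected update with constant parameters, no reference correction, batch size $b$, and $K$ independent Gaussian probes per step, drawn independently of the data. The losses are arbitrary. For fixed $(\varepsilon,\delta)$, fixed $K$ and any positive anchor strength, the least noise multiplier that is private at all horizons and in all dimensions is $\Theta(\sqrt b)$. Without probes it is $\Omega(b/\log b)$, so randomness known to the adversary amplifies privacy. When the exactly smoothed update is contractive, its constant noise multiplier is recovered if and only if $K=\Omega(b^2)$. With $o(b^2)$ probes and a fixed horizon and noise multiplier, the worst-case final model asymptotically leaks as much as the whole trajectory.

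## 1 INTRODUCTION

Privacy amplification by iteration (PABI) shows that a final model can be far more private than its training trajectory (Feldman et al., 2018). It needs control on how an update propagates a difference of states, and clipped gradients of general losses offer none. Anonymous (2027), henceforth the source paper, obtains this control by averaging each clipped gradient over a Gaussian neighborhood and adding a quadratic anchor. If the anchor is strong enough, the update contracts, and a constant noise multiplier suffices for every horizon.

That certificate concerns an exact expectation. The source paper also defines an implementable update, which averages over $K$ public probe points, and leaves it uncertified. Once the probes are known, this update is an arbitrarily rough deterministic map followed by noise, and no useful propagation factor is available. This raises our question.

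*How much noise, and how many public probes, does a horizon-independent certificate require?*

The table gives our answers for the unprojected, uncorrected update, with $(\varepsilon,\delta)$ and the update parameters fixed as $b\to\infty$.

| Gradient evaluation | Anchor | Least noise multiplier for all horizons |
|---|---|---|
| Exact smoothing (source paper) | contractive | $O(1)$ |
| $K$ independent public probes | contractive | $O(1)$ if and only if $K=\Omega(b^2)$ |
| A fixed number of such probes | any | $\Theta(\sqrt b)$ |
| No probes, or data chosen after the probes | any | $\Omega(b/\log b)$ and $O(b)$ |

▷ Random probes prevent a loss from storing information reliably. Even given all the probes, the chain forgets its past in a time polynomial in the inverse noise level.

▷ A sawtooth loss attains this time. It cancels the anchor modulo a lattice, so the run becomes a random walk on a circle.

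▷ With $o(b^2)$ probes, the Monte Carlo error is large enough to act as an amplifier. It can copy every noisy gradient into the final model.

Our contributions are the following.

- A dimension-free forgetting theorem for arbitrary bounded fields (Theorem 1), and the resulting certificate (Theorem 2).
- Lower bounds that match it in $b$ for fixed $K$ (Theorem 3) and locate the probe threshold (Theorem 4).
- Examples showing that the certificate fails if the data can depend on the probes, or if projection is allowed (Proposition 1).

## 2 PRELIMINARIES

### 2.1 NOTATION

As in the source paper, a dataset has $n$ slots, and neighbors differ by emptying one slot. The batches $S_t$ are public and have size $b$. Slot $i$ has a Borel clipped gradient $v_i=\operatorname{clip}_C\nabla\ell_i$ on $\mathbb R^d$, which is zero for an empty slot.

We write TV for total variation, $W_1$ for Wasserstein distance, $I(\cdot\,;\cdot)$ for mutual information, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\le2$. We use three standard facts.

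**(F1)** $H^2$ is jointly convex, $\mathrm{TV}\le H$, and $H^2(\mathcal N(m,\nu^2I),\mathcal N(m',\nu^2I))\le\|m-m'\|^2/(4\nu^2)$.

**(F2)** If $\xi\sim\mathcal N(0,I)$ is independent of $M$, then $I(M;M+\nu\xi)\le\mathbb E\|M-m\|^2/(2\nu^2)$ for every fixed $m$. A law $Q$ with mean $\mu$ has $\mathrm{KL}(Q\|\mathcal N(0,I))\ge\|\mu\|^2/2$.

**(F3)** For $Z\sim\mathcal N(0,hI)$, we have $\operatorname{Var}f(Z)\le h\,\mathbb E\|\nabla f(Z)\|^2$. For positive $f$, we have $\operatorname{Ent}f(Z)\le\frac h2\mathbb E[\|\nabla f(Z)\|^2/f(Z)]$ (Gross, 1975).

### 2.2 DIFFERENTIAL PRIVACY

A mechanism is $(\varepsilon,\delta)$-DP if its output laws on neighbors satisfy $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$. Unless stated otherwise, $0<\varepsilon\le1$ and $0<\delta\le1/2$. Then

$$\mathrm{TV}(P,P')\le1-e^{-\varepsilon}(1-\delta)\le\min\{\varepsilon+\delta,\ 0.82\}.\tag{1}$$

An adaptive composition of $k$ Gaussian steps with noise multiplier $z$ is at least as private as one Gaussian shift of size $\sqrt k/z$ (Dong et al., 2022). In particular, it is $(\varepsilon,\delta/2)$-DP if $k\log(2/\delta)\le\varepsilon^2z^2/8$ (Mironov, 2017).

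## 3 RELATED WORK

### 3.1 PRIVACY AMPLIFICATION BY ITERATION

For full-batch smooth convex problems on a bounded domain, the horizon-independent noise multiplier has order $\sqrt b$ (Altschuler & Talwar, 2022; Bok et al., 2024). Theorem 2 reaches this order with one probe and no condition on the loss.

Chien & Li (2025) treat nonconvex losses with Hölder gradients. Chien et al. (2026) treat random zeroth-order directions for smooth losses. Asoodeh & Diaz (2023) allow arbitrary losses, but their per-step contraction gap is exponentially small in the inverse noise variance. Bertazzi et al. (2025) give time-uniform bounds for nonconvex Langevin algorithms. By Proposition 1, no analysis of anchored DP-SGD without probes can go below order $b/\log b$ for arbitrary losses.

Annamalai (2024) and Nasr et al. (2025) construct losses that store the trajectory in the final iterate. Theorem 4 borrows the amplifying shift register of Nasr et al., but must build it from Monte Carlo fluctuations while the mean update contracts.

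### 3.2 ENTROPY METHODS FOR MARKOV CHAINS

Polyanskiy & Wu (2016) show that optimized power-constrained relays can make information decay extremely slowly. Theorem 1 shows that a public random shift before each relay forces fast decay.

We borrow three ideas. Telescoping an entropy budget comes from random walks in stationary environments (Benjamini et al., 2015). Bounding mutual information by Fisher information goes back to Efroimovich (1979); see Aras et al. (2019). Iterating in a mixed total-variation and transport metric follows the Harris-type arguments of Hairer et al. (2011). To our knowledge, the probe-splitting inequality (12) and its use for privacy are new.

## 4 CERTIFICATION WITH PUBLIC PROBES

### 4.1 FINITE-PROBE ANCHORED DP-SGD

Fix a step size $\eta$, an anchor strength $\lambda\in(0,1/\eta]$ and a smoothing scale $\tau>0$. The noise multiplier is $z$, meaning that the averaged gradient receives noise of standard deviation $zC/b$. Measure all lengths, including $\tau$, in units of $\eta C$, and set

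$$\rho=1-\eta\lambda,\qquad s=z/b,\qquad g_t=-\frac\eta b\sum_{i\in S_t}v_i .$$

Then $\|g_t\|\le1$, and the fields of neighboring datasets differ by at most $1/b$. The source paper's finite-probe update, without projection or reference correction, is

$$X_{t+1}=\rho X_t+\frac1K\sum_{j=1}^Kg_t(X_t+\tau U_{t,j})+s\zeta_t,\qquad X_0=0.\tag{2}$$

The probes $U_{t,j}$ and the noises $\zeta_t$ are independent standard Gaussian vectors. **The output is $(U,X_T)$.** The probes may be published before training, provided the dataset does not depend on them. Privacy probabilities include the draw of $U$.

The exactly smoothed update has propagation factor

$$c=\rho+\sqrt{2/\pi}\,/\tau .$$

We call the anchor *contractive* if $c<1$. In that case Theorem 2 of the source paper certifies the exact update with $z=O(1)$.

**Constants.** The constants $A,A_1,\dots$, and those hidden in $\lesssim$, depend only on $(\rho,\tau)$ when $c<1$. When $c\ge1$ they may also depend on $K$. They never depend on $d,T,b,s$ or the fields.

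### 4.2 FORGETTING GIVEN THE PROBES

Let $P_k^U$ be the $k$-step kernel of (2) conditional on the probes. Set

$$r^2=s^2+\frac1K,\qquad N=\frac{r^2}{s^2},\qquad\mathcal W=\mathrm{TV}+\frac{W_1}r .$$

The first lemma shows that the probes move the state by about $K^{-1/2}$.

**Lemma 1 (Localization).** *There is a constant $c_1<1$ with the following property. Given $x$ and $(g_t)$, there is a process $\bar X_t$ that is an $O(s)$-Lipschitz function of $\zeta$ alone. Every run $X'$ of (2) from a point $x'$, with the same $\zeta$ and fields satisfying $\|g_t'-g_t\|_\infty\le a$, obeys*

$$\mathbb E\|X_t'-\bar X_t\|^2\lesssim c_1^{2t}\|x-x'\|^2+a^2+1/K.$$

The second lemma is the main estimate.

**Lemma 2 (One block).** *For each $\gamma\in(0,1)$ there is a constant $A_\gamma$ such that, whenever $\|x-x'\|\le r$ and $k\ge A_\gamma N$,*

$$\mathbb E_U\,H^2(\delta_xP_k^U,\delta_{x'}P_k^U)\le\gamma.$$

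Its proof temporarily hides one Gaussian component of the probes. That component acts as a large perturbation of the state. Revealing it again costs only a multiple of the information that the output carries about the true noise, and this information has a finite budget.

**Theorem 1 (Forgetting).** *There is an integer $k_0\lesssim1+1/(Ks^2)$ such that, for all Borel fields with $\|g_t\|\le1$, all laws $\mu,\mu'$ with finite first moments, and all integers $m\ge0$,*

$$\mathbb E_U\,\mathcal W(\mu P^U_{mk_0},\mu'P^U_{mk_0})\le2^{-m}\,\mathcal W(\mu,\mu').$$

### 4.3 FINAL-MODEL PRIVACY CERTIFICATE

**Theorem 2 (Public-probe certificate).** *The output $(U,X_T)$ of (2) is $(\varepsilon,\delta)$-DP for every horizon, dimension, loss and public batch schedule if*

$$z\ge A\left(\frac{\log(2/\delta)}{\varepsilon}+\sqrt{\frac{b\log(2/\delta)}{\varepsilon\sqrt K}}\right).\tag{3}$$

For fixed $K$ this covers every positive anchor strength, including those that fail the source paper's contraction check.

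## 5 LOWER BOUNDS

All examples use full batches, $n=b\ge2$. Let $\iota\in\{0,1\}$ indicate whether the changed record is present.

### 5.1 A RANDOM WALK ON A CIRCLE

**Theorem 3 (Noise lower bound).** *Let $d=1$. There are neighboring datasets with $C$-Lipschitz losses such that, for every $T$ and all values of the probes, the output determines*

$$\iota T+z\sum_{t<T}\zeta_t\pmod{\Omega},\qquad\Omega=\frac{2(b-1)}K.\tag{4}$$

*If the mechanism is $(\varepsilon,\delta)$-DP for all horizons and losses, then $z^2\ge c_0\,b/(K(\varepsilon+\delta))$ for a universal $c_0>0$.*

For fixed $K$ and $\delta\le\varepsilon$, this matches the second term of (3) up to a factor $O(\sqrt{\log(2/\delta)})$. The theorem also covers antithetic probes. For those, computing (4) does not even require knowing the probes.

### 5.2 THE PROBE THRESHOLD

**Theorem 4 (No amplification with $o(b^2)$ probes).** *Fix $T,z,\rho,\tau$, and let $b\to\infty$ with $K=o(b^2)$. For every $\varepsilon\ge0$, the least $\delta$ for which (2) is $(\varepsilon,\delta)$-DP on all instances tends to*

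$$\Phi\Big(\frac\mu2-\frac\varepsilon\mu\Big)-e^\varepsilon\,\Phi\Big(-\frac\mu2-\frac\varepsilon\mu\Big),\qquad\mu=\frac{\sqrt T}z.\tag{5}$$

*Here $\Phi$ is the standard normal distribution function. This is the composition bound for releasing every iterate. Dimension $d=T$ suffices.*

Let $z^\star(b,K)$ be the infimum of all $z_0$ such that every $z\ge z_0$ gives $(\varepsilon,\delta)$-DP for all horizons, dimensions, losses and schedules.

**Corollary 1.** *Fix $\rho,\tau,\varepsilon,\delta$, and let $b\to\infty$.*

1. *For fixed $K$, $z^\star(b,K)=\Theta(\sqrt b)$.*
2. *For a contractive anchor, $z^\star(b,K_b)$ is bounded if and only if $\liminf K_b/b^2>0$.*

*Proof.* Theorems 2 and 3 give the first claim, and Theorem 2 gives sufficiency in the second. For necessity, pass to a subsequence with $K_b=o(b^2)$. Given $z$, choose $T$ so that (5) exceeds $1/2$. Theorem 4 then gives $z^\star\ge z$ for all large $b$ in the subsequence. □

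### 5.3 WHAT THE CERTIFICATE REQUIRES

**Proposition 1.** *There is $c_2>0$, depending on $\rho$, such that the following holds for large $b$ and $z\le c_2b/\log b$. In each of these settings, some horizon, dimension and neighboring datasets give outputs at total variation distance at least $0.9$.*

- *(a) There are no probes, that is, $\tau=0$.*
- *(b) $K$ is arbitrary and the datasets may depend on the probes. The claim then holds for at least half of the probe draws.*
- *(c) $K=1$, the probes are independent of the data, and each update is projected onto a suitable product of intervals.*

In all three settings $z=O(b)$ suffices. Two runs with common noise stay within distance $2/(1-\rho)$, so the last Gaussian step alone gives privacy.

## 6 NUMERICAL EXAMPLE

The source paper uses $n=b=8192$ and one antithetic pair. With the correction off, its step-wise value $10.956$ at $T=500$ and $\delta=10^{-5}$ corresponds to $z\approx11.74$. It certifies $\varepsilon=2.731$ for the exact expectation.

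Apply Theorem 3 to the unprojected update with these values. Then $\Omega=8191$, and the Gaussian in (4) has standard deviation about $262.5$. It leaves $[-\Omega/2,\Omega/2)$ with probability below $10^{-40}$. The observer therefore sees essentially a Gaussian shift with $\mu\approx1.905$. At $\varepsilon=9$, formula (5) gives about $2.5\times10^{-5}$.

So the antithetic update is not $(9,10^{-5})$-DP in the worst case. This does not contradict the source paper, which restricts its theorem to exact expectations. It shows that the certified number cannot be transferred to that implementation.

## 7 CONCLUSION

For the unprojected, uncorrected update, a fixed number of independent public probes lowers the horizon-independent noise multiplier from nearly $b$ to order $\sqrt b$. With a contractive anchor, order $b^2$ probes are necessary and sufficient to reach a constant.

Several points remain open. For $1\ll K\ll b^2$, our polynomial bounds $\sqrt{b/K}$ and $\sqrt b/K^{1/4}$ do not match. The upper bound does not cover antithetic probes or the reference correction. Its constants can be very large, so it establishes a rate and is not a practical accountant. We make no utility claim.

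## A PROOFS FOR THE CERTIFICATE

### A.1 PROOF OF LEMMA 1

Let $\bar g_t(x)=\mathbb Eg_t(x+\tau G)$, with $G$ standard Gaussian. Differentiating the Gaussian density gives $D\bar g_t(x)=\tau^{-1}\mathbb E[g_t(x+\tau G)G^\top]$. Hence

$$\|D\bar g_t\|_{\rm op}\le\sqrt{2/\pi}\,/\tau,\qquad\|D\bar g_t\|_F\le1/\tau.\tag{6}$$

The first bound is the source paper's Lemma 2. The second is Bessel's inequality for the orthonormal coordinates of $G$.

Suppose $c<1$, and take $c_1=c$. Define $\bar X_{t+1}=\rho\bar X_t+\bar g_t(\bar X_t)+s\zeta_t$ with $\bar X_0=x$. This process is $s/\sqrt{1-c^2}$-Lipschitz in $\zeta$. Define $\bar X'$ likewise from $x'$ and $g'$. Then

$$\|\bar X_t'-\bar X_t\|\le c^t\|x-x'\|+a/(1-c).$$

Given the past, the probe average is unbiased with variance at most $1/K$. Therefore

$$\mathbb E\|X'_{t+1}-\bar X'_{t+1}\|^2\le c^2\,\mathbb E\|X'_t-\bar X'_t\|^2+1/K,$$

and the lemma follows.

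If $c\ge1$, take $c_1=\rho$ and let $\bar X$ be the run from $x$ with zero fields. Then $\|X_t'-\bar X_t\|\le\rho^t\|x-x'\|+1/(1-\rho)$. This suffices, because constants may now depend on $K$. □

### A.2 PROOF OF LEMMA 2

**Step 1: large noise.** Couple the two runs with common probes and noise. Applying (F1) to the last step and using Lemma 1 gives

$$\mathbb EH^2\le\frac{\mathbb E\|X_k-X_k'\|^2}{4s^2}\le A\Big(c_1^{2k}N+\frac1{Ks^2}\Big),$$

where we may take $A\ge1$. If $1/(Ks^2)\le\gamma/(2A)$, then $N\le2$ and the lemma follows. We may therefore assume $Kr^2\le1+2A/\gamma$. For the rest of this proof, constants may depend on $\gamma$. Thus

$$r^2\lesssim h_0:=\tau^2(1-\rho^2)/K.\tag{7}$$

**Step 2: reduction to a localized state.** Let $W_0=0$ and $W_{t+1}=\rho W_t+s\zeta_t$. The linear map from $(W_1,\dots,W_k)$ to $s\zeta$ has norm at most $2$. So the covariance of $W$ dominates $\nu^2I$, where $\nu=s/2$. We may therefore write

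$$W_t=W_t'+\nu\xi_t\qquad(1\le t\le k),$$

with the $\xi_t$ independent standard Gaussians, independent of $W'$.

By convexity it suffices to prove the bound for each fixed $W'$. Absorb $W'_t$ into the argument of $g_t$, and put $M_t=X_t-W_t$ and $Y=X_k-W_k'$. With $\xi_0=0$,

$$M_{t+1}=\rho M_t+\frac1K\sum_jg_t(M_t+\nu\xi_t+\tau U_{t,j}),\qquad Y=M_k+\nu\xi_k.\tag{8}$$

There are deterministic points $m_t$ such that, from either starting point,

$$\mathbb E\|M_t-m_t\|^2\lesssim r^2.\tag{9}$$

Indeed, if $c<1$, the conditional mean of $M_{t+1}$ is a $c$-Lipschitz function of $M_t$. Its conditional variance is at most $1/K+\nu^2/\tau^2$, by (6) and (F3). Take $m_t$ to be the orbit of $x$ under the conditional mean maps. If $c\ge1$, take $m_t=\rho^tx$.

**Step 3: the information budget.** Draw $M_0$ uniformly from $\{x,x'\}$, and let $\mathcal F_t=\sigma(U,M_0,\xi_{<t})$. For $1\le t\le k$, the Markov property gives

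$$F_t:=I(M_t;Y\mid U)=I(M_0,\xi_{<t};Y\mid U).$$

By (F2) and (9), $F_k\lesssim N$. For $t<k$, the chain rule and (F2) give

$$F_{t+1}-F_t=I(\xi_t;Y\mid\mathcal F_t)\ge\tfrac12\,\mathbb E\big\|\mathbb E[\xi_t\mid\mathcal F_t,Y]\big\|^2.$$

Define $J_t=\sum_{l=t}^{k-1}\rho^{l-t}(F_{l+1}-F_l)\ge0$, so that $J_k=0$.

**Step 4: shifting the probes.** Fix $1\le t<k$ and put $q=k-t$. Let $p(y\mid m,u)$ be the density of $Y$ given $M_t=m$ and $U_{\ge t}=u$. For $w\in\mathbb R^d$, define

$$u\oplus w=\big(u_{l,j}+\rho^{l-t}w/\tau\big)_{t\le l<k,\ j\le K}.$$

The run from $m+w$ with probes $u$ has the same query points as the run from $m$ with probes $u\oplus w$. Their states differ by $\rho^{l-t}w$ at time $l$. Hence

$$p(y+\rho^qw\mid m+w,u)=p(y\mid m,u\oplus w).\tag{10}$$

Replacing $u$ by $u\oplus w$ is also equivalent to shifting $\xi_l$ by $\rho^{l-t}w/\nu$ for $t\le l<k$. By Gaussian change of measure, $p(y\mid m,u\oplus w)$ is positive and smooth in $w$. Its logarithmic gradient at $w=0$ is

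$$\mathbb E[S\mid M_t=m,\ U_{\ge t}=u,\ Y=y],\qquad S=\nu^{-1}\sum_{l=t}^{k-1}\rho^{l-t}\xi_l .$$

Let $\mathcal I(m,u)$ be the mean squared norm of this score under $p(\cdot\mid m,u)$. Identity (10) implies $\mathcal I(m+w,u)=\mathcal I(m,u\oplus w)$. Cauchy–Schwarz, the inclusion $\mathcal F_t\subseteq\mathcal F_l$, and Step 3 give

$$\mathbb E\,\mathcal I(M_t,U_{\ge t})\le\frac1{\nu^2(1-\rho)}\sum_{l=t}^{k-1}\rho^{l-t}\,\mathbb E\big\|\mathbb E[\xi_l\mid\mathcal F_l,Y]\big\|^2\lesssim\frac{J_t}{s^2}.\tag{11}$$

**Step 5: splitting the probes.** Let $0<h\le h_0$ and $Z\sim\mathcal N(0,hI_d)$. The covariance of $0\oplus Z$ has operator norm at most $h/h_0\le1$. We may therefore write $U_{\ge t}=U'_{\ge t}\oplus Z$, where $U'_{\ge t}$ is a possibly degenerate Gaussian independent of $Z$. Both are independent of $(M_0,\xi,U_{<t})$. Put $U'_{<t}=U_{<t}$. Then

$$F_t=I(M_t;Y\mid U',Z)\le I(M_t,Z;Y\mid U')=I(M_t;Y\mid U')+I(Z;Y\mid M_t,U').$$

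For the first term, put $\tilde M_l=M_l+\rho^{l-t}Z$. This process follows (8) with probes $U'$, starting at $M_t+Z$. Moreover,

$$Y=(\tilde M_k-\rho^q\tilde M_t)+(\rho^qM_t+\nu\xi_k).$$

Given $U'$, the output thus depends on $M_t$ only through the two Gaussian observations $M_t+Z$ and $\rho^qM_t+\nu\xi_k$. By (F2) and (9), the first term is $\lesssim r^2/h+\rho^{2q}N$.

For the second term, apply the log-Sobolev inequality (F3) to $w\mapsto p(y\mid m,u'\oplus w)$ and integrate over $y$. This gives

$$I(Z;Y\mid M_t,U')\le\tfrac h2\,\mathbb E\,\mathcal I(M_t,U_{\ge t}).$$

Combining the two bounds with (11),

$$F_t\le A_1\Big(\frac{r^2}h+\rho^{2q}N+\frac h{s^2}J_t\Big)\qquad(0<h\le h_0).\tag{12}$$

**Step 6: solving the recursion.** Put $G_t=F_t+\rho J_t\ge0$. The identity $J_t=F_{t+1}-F_t+\rho J_{t+1}$ gives

$$G_{t+1}-G_t=(1-\rho)J_t.$$

Write $y_q=G_{k-q}$. This sequence is nonincreasing, and $y_0=F_k\lesssim N$.

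Assume $k\ge4N$. By (7), we can choose a constant $\theta>0$ with $\theta r^2\le h_0$ and $A_1\theta\le(1-\rho)/6$. For $6/(1-\rho)\le q\le N$, apply (12) with $h=\theta qs^2$. Since $\rho^{2q}\lesssim1/q$,

$$y_q\le\frac{A_2N}q+\frac q3\,(y_{q-1}-y_q).$$

We claim that $y_q\le A_3N/q$ for $1\le q\le N$, for some $A_3\ge3A_2$. For $q<6/(1-\rho)$ this follows from $y_q\le y_0$. For larger $q$, induction gives

$$(q+3)\,y_q\le A_3N\Big(\frac1q+\frac q{q-1}\Big)\le A_3N\,\frac{q+3}q .$$

Hence $y_{\lfloor N\rfloor}\le2A_3$. Telescoping $G$ gives $\sum_{1\le t\le k/2}J_t\lesssim1$. By (11), some $t\le k/2$ therefore satisfies

$$\mathbb E\,\mathcal I(M_t,U_{\ge t})\lesssim\frac1{ks^2}.\tag{13}$$

**Step 7: from Fisher information to Hellinger distance.** Fix this $t$, and let $\bar{\mathcal I}(m)=\mathbb E\,\mathcal I(m,U_{\ge t})$. The path $\alpha\mapsto\sqrt{p(\cdot\mid m,u\oplus\alpha w)}$ in $L^2$ has squared speed at most $\frac14\|w\|^2\,\mathcal I(m,u\oplus\alpha w)$.

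By (10), the density at $\alpha=1$ is a translate of $p(\cdot\mid m+w,u)$ by a vector of length $\rho^q\|w\|$. These densities are mixtures of Gaussians with covariance $\nu^2I$. So (F1) and the triangle inequality give

$$H^2\big(p(\cdot\mid m,u),p(\cdot\mid m+w,u)\big)\le\frac{\|w\|^2}2\left(\int_0^1\mathcal I(m,u\oplus\alpha w)\,d\alpha+\frac{\rho^{2q}}{\nu^2}\right).$$

Let $\varphi_\alpha$ be the Gaussian density of $U_{\ge t}\oplus\alpha w$. Since $\|0\oplus w\|^2\le\|w\|^2/h_0$,

$$\varphi_\alpha=e^{\alpha(1-\alpha)\|0\oplus w\|^2/2}\,\varphi_0^{1-\alpha}\varphi_1^\alpha\le e^{\|w\|^2/(8h_0)}(\varphi_0+\varphi_1).$$

Averaging over the probes, the Hellinger term is therefore at most

$$\frac{\|w\|^2}2\left(e^{\|w\|^2/(8h_0)}\big[\bar{\mathcal I}(m)+\bar{\mathcal I}(m+w)\big]+\frac{\rho^{2q}}{\nu^2}\right).\tag{14}$$

Now run (8) from $x$ and from $x'$ up to time $t$ with common randomness. The two states are independent of $U_{\ge t}$. By (9) and Markov's inequality, their difference $w$ satisfies $\|w\|^2\lesssim r^2$ outside an event of probability $\gamma/4$.

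On that event use $H^2\le2$. Off it, use (14), whose exponential factor is bounded by (7). The expected values of $\bar{\mathcal I}$ at the two states sum to twice the left side of (13). Joint convexity and $2q\ge k$ yield

$$\mathbb EH^2\le\frac\gamma2+A_4N\Big(\frac1k+\rho^k\Big).$$

Since $\rho^k\lesssim1/k$, this is at most $\gamma$ when $k\ge A_\gamma N$. □

### A.3 PROOF OF THEOREM 1

Let $\|x-x'\|\le r$, and write $P=\delta_xP_k^U$ and $P'=\delta_{x'}P_k^U$. Take $\bar X_k$ from Lemma 1. It is independent of $U$.

Let $f$ be 1-Lipschitz with $\mathbb Ef(\bar X_k)=0$. By (F3), $\mathbb Ef(\bar X_k)^2\lesssim s^2$. Therefore

$$\int f^2\,d(P+P')\le V(U):=As^2+2\,\mathbb E\big[\|X_k-\bar X_k\|^2+\|X_k'-\bar X_k\|^2\,\big|\,U\big].$$

The right side does not depend on $f$, and $\mathbb EV\lesssim r^2$ by Lemma 1. Cauchy–Schwarz gives $|\int f\,d(P-P')|\le H(P,P')\sqrt{2V}$. By Kantorovich duality and $\mathrm{TV}\le H$,

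$$\mathbb E\,\mathcal W(P,P')\le A\sqrt{\mathbb EH^2(P,P')}.$$

This $A$ does not depend on $\gamma$. Choose $\gamma$ with $A\sqrt\gamma\le1/2$, and let $k=k_0=\lceil A_\gamma N\rceil$. Lemma 2 bounds the last display by $1/2$.

For arbitrary $x\ne x'$, divide the segment between them into at most $1+\|x-x'\|/r$ pieces of length at most $r$. The triangle inequality gives

$$\mathbb E\,\mathcal W(\delta_xP_{k_0}^U,\delta_{x'}P_{k_0}^U)\le\tfrac12\big(\mathbf 1\{x\ne x'\}+\|x-x'\|/r\big).$$

Couple $\mu$ and $\mu'$ by leaving their common mass in place and transporting the rest optimally. Since $W_1$ depends only on $\mu-\mu'$, the expectation of the right side under this coupling is $\frac12\mathcal W(\mu,\mu')$. Convexity proves the case $m=1$. The probes of successive blocks are independent, so the bound iterates. □

### A.4 PROOF OF THEOREM 2

Fix an ordered pair of neighbors $D,D'$, and put $\ell=\log(2/\delta)$. We may assume $z\ge1$, so that $1/b\le r$.

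By Lemma 1, the laws of the two runs at any time, conditional on the earlier probes, satisfy $\mathbb E\,\mathcal W\le A_5$ for a constant $A_5\ge1$. Set

$$k=k_0\lceil\log_2(2A_5/\delta)\rceil\lesssim\ell\Big(1+\frac{b^2}{Kz^2}\Big).$$

For a large enough constant in (3), we have $k\ell\le\varepsilon^2z^2/8$. If $T\le k$, composition finishes the proof.

Otherwise, consider a hybrid run that uses $D'$ for the first $T-k$ updates and $D$ for the last $k$. By Theorem 1, its joint output with $U$ is within total variation $\delta/2$ of the output on $D$. The hybrid differs from the run on $D'$ in only $k$ Gaussian steps. Composition, applied conditionally on $U$, gives

$$\Pr\nolimits_D(E)\le\Pr\nolimits_{\rm hybrid}(E)+\delta/2\le e^\varepsilon\Pr\nolimits_{D'}(E)+\delta.\qquad\square$$

## B PROOFS OF THE LOWER BOUNDS

### B.1 REALIZING FIELDS BY LOSSES

We specify a record by its field $f=-\eta v$, with $\|f\|\le1$. The next lemma, an elementary relative of Alberti's (1991) theorem, lets us use fields that are not gradients.

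**Lemma 3.** *Suppose that every query point either has a density or belongs to a fixed finite set. For fixed $T$, any Borel record fields with $\|f\|\le1$ can be replaced by the clipped gradients of $C^\infty$ losses, changing the output laws arbitrarily little in total variation.*

*Proof.* Approximate $f$ locally in measure by a field that is constant on each of finitely many disjoint cubes. On each cube, take a linear loss producing that constant. Multiply it by a smooth cutoff supported in the cube and equal to $1$ outside a thin boundary layer. Modify the sum in tiny neighborhoods of the finite set so that it produces $f$ at those points.

After clipping, the resulting fields are bounded by $1$ and converge to $f$ locally in measure. The KL divergence from the original path law to the new one is at most $(2s^2)^{-1}$ times the summed expected squared drift differences. This tends to zero by bounded convergence, and Pinsker's inequality completes the proof. □

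Thus strict violations of DP persist for smooth losses. No uniform smoothness constant is claimed.

### B.2 PROOF OF THEOREM 3

Let $p=2(b-1)/(b(1-\rho))$, and let $\operatorname{saw}(y)\in[-p/2,p/2)$ be the residue of $y$ modulo $p$. Give the $b-1$ common records the field $\frac b{b-1}(1-\rho)\operatorname{saw}(y)$. It is bounded by $1$ and comes from a loss proportional to $-\operatorname{dist}(y,p\mathbb Z)^2$. Give the changed record the constant field $1$.

Write $\bar u_t=K^{-1}\sum_ju_{t,j}$. Since $\operatorname{saw}(y)\equiv y\pmod p$, the update satisfies

$$X_{t+1}\equiv X_t+(1-\rho)\tau\bar u_t+\iota/b+s\zeta_t\pmod{(1-\rho)p/K}.$$

So $\Sigma=bX_T-b(1-\rho)\tau\sum_t\bar u_t$ is congruent to (4) modulo $\Omega$. For antithetic probes, $\bar u_t=0$.

We now bound the total variation in two regimes. Recall that one update already reveals $\iota+z\zeta_0$.

First suppose that $z^2\le c_3\Omega$, for a small universal $c_3$. Take $T=\lfloor\Omega/2\rfloor$ if $\Omega\ge8$. Otherwise take $T=1$ and use the unreduced observation. In both cases Chebyshev's inequality gives $\mathrm{TV}\ge1-8z^2/T>0.82$, contradicting (1).

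Hence $z^2>c_3\Omega$. If $\Omega\le\max\{z,8\}$, one update gives total variation at least a universal multiple of $\min\{1,1/z\}$, and hence of $\min\{1,\Omega/z^2\}$. Otherwise, take $T=\lfloor\min\{\Omega/4,\Omega^2/z^2\}\rfloor\ge1$. The statistic $\sin(2\pi\Sigma/\Omega)$ has mean zero when $\iota=0$. When $\iota=1$ its mean is

$$\sin(2\pi T/\Omega)\,e^{-2\pi^2z^2T/\Omega^2}\ge2e^{-2\pi^2}\min\{1/4,\Omega/z^2\}.$$

In either case, the total variation is at least a universal multiple of $\Omega/z^2$. Combining (1) with $\Omega\ge b/K$ proves the claim. □

### B.3 PROOF OF THEOREM 4

Composition gives the upper bound. For the lower bound, let $d=T$ and set

$$\Lambda=(b^2/K)^{1/(4T)}\to\infty,\qquad\omega=\Lambda\sqrt{TK}\,\frac b{b-1}.$$

Give the changed record the field $e_1$. Give each common record the field

$$f^1=0,\qquad f^{i+1}(y)=T^{-1/2}\sin(\omega y^i)\quad(1\le i<T).$$

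Let $\bar x_t$ be the run with no noise and without the changed record. It is a function of $U_{<t}$. Define

$$y_t^i=b\Lambda^{1-i}(X_t^i-\bar x_t^i),\qquad S_t^i=\frac1{\sqrt K}\sum_je^{\sqrt{-1}\,\omega(\bar x_t^i+\tau U_{t,j}^i)},\qquad w_t=\iota+z\zeta_t^1 .$$

Taylor expansion of the complex exponential gives

$$y_{t+1}^1=\rho y_t^1+w_t,\qquad y_{t+1}^{i+1}=\rho y_t^{i+1}+(\operatorname{Re}S_t^i)\,y_t^i+R_t^i+z\Lambda^{-i}\zeta_t^{i+1},\tag{15}$$

where $|R_t^i|\le|S_t^i|\,(y_t^i)^2\,\Lambda^T\sqrt{TK}/b$. The factor $\Lambda^T\sqrt K/b=(b^2/K)^{-1/4}$ tends to zero.

Condition on the earlier probes. By its Fourier series, each phase in $S_t^i$ is within total variation $2e^{-\omega^2\tau^2/2}$ of uniform modulo $2\pi$, for large $b$. Since $\omega\ge\Lambda\sqrt K$, the sum of these errors over all $KT^2$ phases tends to zero.

For independent uniform phases, $\mathbb E|S_t^i|^2=1$. Also, $\operatorname{Re}S_t^i$ has no atoms for any $K$, and converges in law to $\mathcal N(0,1/2)$ as $K\to\infty$. Hence both $S_t^i$ and $1/\operatorname{Re}S_t^i$ are bounded in probability, whatever the sequence $K$.

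Induction in (15) now gives $y_T=\Gamma w+o_P(1)$. The matrix $\Gamma$ is a function of the probes, and its entries are bounded in probability. Row $i$ involves only $w_0,\dots,w_{T-i}$, and the coefficient of $w_{T-i}$ is

$$\prod_{l=1}^{i-1}\operatorname{Re}S^l_{T-i+l}.$$

So $\Gamma$ is triangular after reversing its columns, and $\Gamma^{-1}$ is bounded in probability.

The observer can compute $\hat w=\Gamma^{-1}y_T=w+o_P(1)$. Therefore $\sum_t\hat w_t/(z\sqrt T)$ converges in law to $\mathcal N(\iota\mu,1)$. Thresholding at $\varepsilon/\mu+\mu/2$ attains (5) in the limit. Lemma 3 realizes the fields by losses. □

### B.4 PROOF OF PROPOSITION 1

Use coordinates $0,\dots,m$. The changed record has field $e_0$. The common records can supply any total field of norm at most $1/2$, and we make it vanish in coordinate $0$.

Then $\Sigma=b\sum_{t<T}X_t^0$ is Gaussian with mean $\iota\mu$ and variance at most $z^2\mu/(1-\rho)$, where $T-1\le\mu\le T/(1-\rho)$. Choose $T=O(1+z^2)$ large enough that $T\le2\mu$ and the standard deviation is at most $\mu/100$. Let $m$ be minimal with $2^m\ge100\mu$, so that $m=O(\log b)$. Recovering $10\Sigma$ modulo $2^m$ within error $T$ then identifies $\iota$ with probability above $0.999$.

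Put $\beta=1/(6\sqrt m)$. Let $\operatorname{code}(J)\in\{\pm1\}^m$ be the binary code of $J$ modulo $2^m$. If $c_2$ is small, all noise increments in coordinates $1,\dots,m$ are smaller than $\beta/2$ in absolute value with probability $1-o(1)$. We work on this event.

**(a)** Let $J(x)$ decode the signs of $x^1,\dots,x^m$. Let $[x]$ be these coordinates truncated to $[-2\beta,2\beta]$. On coordinates $1,\dots,m$, use the field

$$g(x)=-\rho[x]+\beta\operatorname{code}\big(J(x)+\lfloor10bx^0\rfloor\big).$$

Its norm is at most $1/2$. Each update adds $\lfloor10bX_t^0\rfloor$ to the stored integer. So $J(X_T)$ determines $10\Sigma$ modulo $2^m$ within error $T$.

**(b)** Append $d'$ coordinates on which all fields vanish. Given a query $y$, find the scaled probe $\tau u$, among all $KT$ of them, that is nearest to $y$ in these coordinates. Return the field of (a) at $y-\tau u$.

In the new coordinates, the state is Gaussian and independent of the probes. Let $h$ be its variance per coordinate. The squared distance from the query to the correct probe, divided by $d'$, tends to $h$ as $d'\to\infty$. For every other probe it tends to $h+2\tau^2$. Thus all queries are decoded correctly with probability tending to one. By Markov's inequality, the run reproduces (a) with high probability for most probe draws.

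**(c)** Project onto $\mathbb R\times[-\beta/4,\beta/4]^m$. On coordinates $1,\dots,m$, use

$$g(y)=\beta\operatorname{code}(\lfloor L(y)\rfloor),\qquad L(y)=10by^0+\sum_{i=1}^m2^{i-1}\Big(\frac{2y^i}\beta+\frac12\Big).$$

After each projection, these coordinates sit exactly at a corner, which encodes an integer $J_t$. Since $L$ is affine, $L(X_t+\tau U_t)$ equals $J_t+10bX_t^0$ plus a known function of $U_t$. At $t=0$, read $J_0$ as the known number $L(0)$. Subtracting the known terms from $J_T$ recovers $10\Sigma$ modulo $2^m$ within error $T$.

In each case, Lemma 3 realizes the fields by losses. □
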